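# The Multiplicative Algorithm for Minimum-Area Enclosing Ellipsoidal Cylinders: Convergence Without Rank Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze the classical multiplicative algorithm for the minimum-area enclosing ellipsoidal cylinder problem and its dual, $D_k$-optimal design, allowing the optimal design to be singular. We treat the power updates with exponent at most $1/2$, and shifted updates with exponent at most 1. If no weight ever becomes exactly zero, then the weights converge to an optimal design, the cylinders converge to a canonical optimal cylinder, and the objective error is $O(t^{-2})$, with a constant depending on the data and the start. The proviso is automatic for shifted updates. Apart from redundant points, it holds for almost every start if the exponent is below $1/2$, or if it equals $1/2$ and $k=1$. It follows that unregularized iteratively reweighted least squares solves every feasible basis pursuit problem, at a linear rate, from almost every start. In contrast, we show that the Frank-Wolfe methods proposed for the cylinder problem can jam or cycle at nonoptimal designs.

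## 1 Introduction

We consider the minimum-area enclosing ellipsoidal cylinder (MAEC) problem: enclose $m$ points of $\mathbf R^n$ in an ellipsoidal cylinder whose section by a given $k$-dimensional subspace is as small as possible. Its dual asks for the best experimental design for estimating $k$ of $n$ regression parameters.

When $k<n$, the information matrix can approach singularity while the objective stays finite, and the gradient is then discontinuous in the limit. Ahipaşaoğlu and Todd [1] analyzed the Frank-Wolfe method of Atwood [2] under a hypothesis that excludes this behavior. They proposed a modification for the rank-deficient case and conjectured that it does not cycle.

The same obstacle affects the other standard first-order method, the multiplicative algorithm of Silvey, Titterington and Torsney [18]. Yu [21] proved its monotonicity for a wide class of criteria, but his convergence theorem needs the information matrices to stay away from singularity. Zhao [22] discusses singular matrices and vanishing weights among the remaining problems. For $k=n$ there are data-independent $O(1/t)$ bounds [6, 8].

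For $k=1$ and exponent $1/2$, the method is Lawson's 1961 algorithm for Chebyshev approximation [14]. Its classical theory [7, 16] assumes the Haar condition. It is also iteratively reweighted least squares (IRLS) for $\ell_1$-minimization. The convergence theorems for IRLS that we know alter the iteration, by smoothing [9], by damping with a small data-dependent step [19], or by thresholding [10]. Straszak and Vishnoi [19] exhibit a start from which the unaltered method fails, and describe its convergence as an open problem.

We show that, for exponents up to $1/2$, the algorithm can fail only by setting a weight exactly to zero after finitely many steps. This parallels Kuhn's theorem on Weiszfeld's method [13], although here weights may decay on many different scales at once. The main idea is to rank the points by their current weights and use a separate approximate Lyapunov function for each rank. We then prove that failure has measure zero for exponents below $1/2$, and also for Lawson's algorithm and IRLS. No rank, Haar, uniqueness or null space condition is imposed at the optimum. All our rates have constants that depend on the instance.

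Section 2 recalls the problem and defines the canonical cylinder, and Section 3 presents the algorithm. Convergence and rates are established in Section 4. Section 5 deals with vanishing weights. Section 6 gives examples, including a counterexample to the conjecture of [1], and Section 7 concludes.

## 2 Problem formulation and duality

### 2.1 The two problems

Let $x_i=(z_i;y_i)\in\mathbf R^{n-k}\times\mathbf R^k$, $i=1,\dots,m$, span $\mathbf R^n$. Let $X,Z,Y$ have columns $x_i,z_i,y_i$. An axis matrix $E$ has *residuals* $r_i=y_i+Ez_i$. The tuples $r=(r_1,\dots,r_m)$ form an affine space $\mathcal A$, with direction space $\mathcal V$. Since $Z$ has full row rank, $r$ determines $E$. The MAEC problem is

$$(P)\qquad \min_{H\succ0,\ r\in\mathcal A}\ -\ln\det H\quad\text{subject to}\quad r_i^THr_i\le k,\quad i=1,\dots,m.$$

For weights $u\ge0$, let $r=r(u)\in\mathcal A$ solve the normal equations

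$$\sum_iu_ir_iz_i^T=0,\tag{2.1}$$

and put $K(u):=\sum_iu_ir_ir_i^T$. The residuals $r_i$ with $u_i>0$ are unique, and

$$K(u)\preceq\sum_iu_ir_i'r_i'^T\qquad\text{for all }r'\in\mathcal A.\tag{2.2}$$

The dual problem is

$$(D)\qquad \max\ g(u):=\ln\det K(u)\quad\text{subject to}\quad u\ge0,\ \sum_iu_i=1.$$

By [1, Theorem 2.1], both problems have optimal solutions and the same value $g^*$. All optimal designs have the same matrix $K^*$, and the optimal $H$ is $(K^*)^{-1}$.

When $K(u)\succ0$, the *variances* are $\omega_i(u):=r_i^TK(u)^{-1}r_i$. We write $s_i:=\omega_i/k$, so that $\sum_iu_is_i=1$. As in [1], a design is *$\epsilon$-primal feasible* if $\max_is_i\le1+\epsilon$.

We need one classical fact. It holds because every weighted least squares solution is a convex combination of the solutions of the nonsingular square subsystems.

**Lemma 2.1** (see [4]). *For fixed $Z$ and $Y$, the set $\{r(u):u>0\}$ is bounded.*

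### 2.2 The strict cylinder

The optimal axis need not be unique. The following selection is Rice's strict approximation [15], in the vector form used by Sheffield and Smart [17].

**Definition 2.1** *Let $|\cdot|$ be a Euclidean norm on $\mathbf R^k$. We call $r^*\in\mathcal A$* strict *if every other $r\in\mathcal A$ satisfies*
$$\max\{|r_i|:r_i\ne r_i^*\}>\max\{|r_i^*|:r_i\ne r_i^*\}.$$

There is clearly at most one strict element. It minimizes the largest residual, then the second largest, and so on. Its existence will follow from Proposition 4.1. The *strict cylinder* has $H=(K^*)^{-1}$ and the strict residuals for the norm defined by this $H$.

## 3 The algorithm

### 3.1 The multiplicative update

Let $h$ be continuous on $[0,\infty)$, and positive and differentiable on $(0,\infty)$. Put $\hat h(s):=s/h(s)$ for $s>0$ and $\hat h(0):=0$. We call $h$ *admissible* if, on each bounded interval $(0,b]$, the three functions
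$$h'(s),\qquad \hat h'(s),\qquad h(s)/\sqrt s$$
are bounded below by a positive constant. Then $\hat h$ is also continuous. The main examples are

- the *powers* $h(s)=s^\lambda$ with $0<\lambda\le1/2$;
- the *shifted powers* $h(s)=(\tau+s)^\lambda$ with $\tau>0$ and $0<\lambda\le1$.

> **Algorithm M**
>
> Input: $X$, $k$, an admissible $h$, and a design $u^0>0$.
>
> Step 1. At the current design $u$, compute $r(u)$, $K(u)$ and $s$.
>
> Step 2. Set $N:=\sum_ju_jh(s_j)$ and replace $u$ by $u^+$, where $u_i^+:=u_ih(s_i)/N$. Go to Step 1.

An iteration takes $O(mn^2)$ arithmetic operations and $m$ evaluations of $h$. We study the infinite sequence $u^t$, and write $r^t$, $K_t$, $s^t$ for the associated quantities. The next lemma is a quantitative form of the known monotonicity argument; compare [21].

**Lemma 3.1** *If $u$ is a design with $K(u)\succ0$, then $g(u^+)-g(u)\ge k\Delta$, where*
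$$\Delta:=\sum_{i<j}u_iu_j\,\big(h(s_i)-h(s_j)\big)\big(\hat h(s_i)-\hat h(s_j)\big)\ge0.$$

**Proof:** Write $w_i=h(s_i)$, $K=K(u)$, $r^+=r(u^+)$ and $G=\sum_iu_ir_ir_i^T/w_i\succ0$. Terms with $w_i=0$ have $r_i=0$ and are omitted. By (2.1), $\sum_iu_ir_i^+r_i^T=K$. The $u$-weighted second moment matrix of the vectors $(\sqrt{w_i}\,r_i^+;\ r_i/\sqrt{w_i})$ is therefore
$$\begin{bmatrix}NK(u^+)&K\\K&G\end{bmatrix}\succeq0.$$
Thus $NK(u^+)\succeq KG^{-1}K$, and the arithmetic-geometric mean inequality gives
$$g(u^+)-g(u)\ge-k\ln\frac{N\operatorname{Tr}(K^{-1}G)}k=-k\ln\Big(\sum_iu_ih(s_i)\sum_iu_i\hat h(s_i)\Big).$$
Since $\sum_iu_ih(s_i)\hat h(s_i)=1$, the last product equals $1-\Delta$. □

### 3.2 The case $k=1$

If $k=1$ and $h(s)=\sqrt s$, the update is $u_i^+\propto u_i|r_i|$, which is Lawson's algorithm. Now consider the basis pursuit problem $\min\{\|a\|_1:Xa=c\}$ with $c\ne0$. IRLS is the iteration

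$$a^{t+1}:=\arg\min\Big\{\sum_i a_i^2/|a_i^t|:\ Xa=c\Big\},\tag{3.1}$$

where a zero entry remains zero. Choose coordinates so that $c$ is the last unit vector, and put $u^t=|a^t|/\|a^t\|_1$. The optimality conditions of (3.1) give $a_i^{t+1}=u_i^tr_i^t/K_t$. Hence $u^t$ again follows Algorithm M with $h(s)=\sqrt s$.

## 4 Convergence analysis of the algorithm

Throughout this section we make the following assumption, which Section 5 examines.

**Assumption 4.1** *$u^t>0$ for every $t$.*

The assumption always holds if $h(0)>0$. It allows weights to tend to zero at any speed.

### 4.1 Global convergence

**Theorem 4.1** *Let $h$ be admissible and let Assumption 4.1 hold. Then $g(u^t)\to g^*$, and $(K_t^{-1},r^t)$ converges to the strict cylinder $((K^*)^{-1},r^*)$, which is optimal for $(P)$. In particular, for each $\epsilon>0$, all late iterates are $\epsilon$-primal feasible. If $s_i^*:=\lim s_i^t$, then*
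$$u_i^{t+1}/u_i^t\to h(s_i^*)/h(1).\tag{4.1}$$

We will repeatedly use an elementary fact:

(F) A bounded sequence converges if it has finitely many limit points and its consecutive differences tend to zero.

Put $\nu_t:=\sum_iu_i^t(s_i^t-1)^2$. We first show that the cross-sections converge.

**Lemma 4.1** *The matrices $K_t$ converge to some $K_\infty\succ0$. The $s^t$ are bounded, and there is $c>0$ with*
$$g(u^{t+1})-g(u^t)\ge c\,\nu_t.\tag{4.2}$$

**Proof:** The $K_t$ are bounded above by (2.2), and their determinants do not decrease. They therefore lie in a compact set of positive definite matrices, and Lemma 2.1 bounds $s^t$. Lemma 3.1 and admissibility now give (4.2), so $\nu_t\to0$.

Consequently every limit point $(u,r,K)$ of $(u^t,r^t,K_t)$ satisfies (2.1), has $K=K(u)$, and has $r_i^TK^{-1}r_i=k$ on the support of $u$. Let $(u',r',K')$ be another limit point with the same support. By (2.2), $K'\preceq\sum_iu_i'r_ir_i^T$, whence $\operatorname{Tr}(K^{-1}K')\le k$. The same holds with the roles exchanged. The eigenvalues $\mu_j$ of $K^{-1}K'$ thus satisfy $\sum_j(\mu_j+1/\mu_j)\le2k$, which forces $K=K'$.

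So $K_t$ has at most one limit point for each support. Also $\nu_t\to0$ implies $u^{t+1}-u^t\to0$. Limits taken at times $t$ and $t+1$ therefore have the same support, and $K_{t+1}-K_t\to0$. Apply (F). □

It remains to control the axis, which depends on the ratios between weights that tend to zero. We need two short lemmas. The first is Lawson's ascent property. The second is a simple case of a standard principle for perturbed dynamical systems [3].

**Lemma 4.2** *Let $v$ be a probability vector, and let $r$ minimize $\sum_iv_i|r_i|^2$ over an affine space $\mathcal B$, with value $V>0$. Let $v^+$ be the probability vector proportional to $(v_ih(|r_i|^2))_i$. Then $\sum_iv_i^+|r_i'|^2\ge V$ for every $r'\in\mathcal B$. Equality is possible only if $|r_i|$ is constant on the support of $v$.*

**Proof:** Write $h_i=h(|r_i|^2)$ and $\hat h_i=\hat h(|r_i|^2)$. By orthogonality and the Cauchy-Schwarz inequality,
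$$V^2=\Big(\sum_iv_i\langle r_i,r_i'\rangle\Big)^2\le\Big(\sum_iv_i\hat h_i\Big)\Big(\sum_iv_ih_i\Big)\sum_iv_i^+|r_i'|^2.$$
The product of the first two factors is $V-\sum_{i<j}v_iv_j(h_i-h_j)(\hat h_i-\hat h_j)$, and both $h$ and $\hat h$ are strictly increasing. □

**Lemma 4.3** *Let $V_t$ be a bounded real sequence and $\mathcal C$ a finite set. Suppose every limit point $(V,V^+)$ of $(V_t,V_{t+1})$ has $V^+\ge V$, with equality only if $V\in\mathcal C$. Then $V_t$ converges.*

**Proof:** Otherwise choose $c\notin\mathcal C$ strictly between the lower and upper limits. Then $V_t\ge c>V_{t+1}$ infinitely often. A limit point along these times has $V=V^+=c$, a contradiction. □

The next result is the core of the paper. The weights in it are not normalized, since scaling $u$ does not affect $r(u)$.

**Proposition 4.1** *Let $|\cdot|$ be a Euclidean norm on $\mathbf R^k$ and let $h$ be admissible. Suppose that $u^t>0$, $r^t=r(u^t)$, and*
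$$u_i^{t+1}=u_i^t\,h(\theta_i^t|r_i^t|^2),\qquad\theta_i^t\to1.$$
*Then $r^t$ converges to a strict element $r^\infty$ of $\mathcal A$, and*
$$\sum_iu_i^t|r_i^t|^2\Big/\sum_iu_i^t\ \to\ \max_i|r_i^\infty|^2.$$

**Proof:** By (2.1),
$$\sum_iu_i^t\langle r_i^t,d_i\rangle=0\qquad\text{for all }d\in\mathcal V.\tag{4.3}$$
The residuals and the multipliers $u_i^{t+1}/u_i^t$ are bounded, by Lemma 2.1. At each time we rank the indices by decreasing weight, breaking ties in a fixed way.

*Step 1: snapshots.* Every infinite set of times has a subsequence along which the ranking is constant, each ratio $u_i^t/u_j^t$ converges in $[0,\infty]$, and $r^t$ converges to some $\bar r$. We call this limiting data a *snapshot*. After passing to a further subsequence, the times $t+1$ also give a snapshot, which we call a *successor*. Its residual is denoted by $\bar r^+$.

Two indices belong to the same *level* of a snapshot if their limiting ratio is finite and positive. The levels are ordered from heaviest to lightest. Each level $L$ carries positive relative weights $v_i=\lim u_i^t/\sum_{j\in L}u_j^t$. We call $L$ *flat* if $|\bar r_i|$ is constant on it.

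Let $S$ be the union of the levels before $L$. Take $d_S=0$ in (4.3), divide by $\sum_{j\in L}u_j^t$, and pass to the limit. We obtain:

(A) $\bar r$ minimizes $\sum_{i\in L}v_i|r_i|^2$ over $\{r\in\mathcal A:r_S=\bar r_S\}$. By strict convexity, all minimizers agree on $L$.

This has the following consequence.

(B) If $L$ is flat with common norm $\gamma$, then each $r\in\mathcal A$ with $r_S=\bar r_S$ and $r_L\ne\bar r_L$ has $\max_{i\in L}|r_i|>\gamma$.

By (A), the first $j$ levels and their relative weights determine $\bar r$ on those levels. If these levels are flat, (B) describes $\bar r$ on them by successive minimax problems that do not involve the weights. Hence:

(C) Over all snapshots, there are only finitely many possibilities for the restriction of $\bar r$ to an initial list of flat levels.

*Step 2: induction on the rank.* Consider the statement

$(\mathrm H_p)$ There is $\gamma_p\ge0$ such that, in every snapshot, $|\bar r_i|=\gamma_p$ throughout the level containing the index of rank $p$.

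Suppose that $(\mathrm H_q)$ holds with $h(\gamma_q^2)>0$ for all $q<p$. We prove $(\mathrm H_p)$. Let $V_t$ be the $u^t$-weighted mean of $|r_i^t|^2$ over the indices of rank $p,\dots,m$. Take a snapshot and a successor, and let $V,V^+$ be the corresponding limits of $V_t,V_{t+1}$.

Let $S$ be the union of the levels of the snapshot that contain an index of rank less than $p$. Within each of these levels the multipliers tend to a common positive limit, and all other multipliers are bounded. These levels are therefore also the first levels of the successor, with the same order and relative weights. By (A),
$$\bar r_S^+=\bar r_S.\tag{4.4}$$
Let $L$ be the level of the snapshot containing the index of rank $p$. There are two cases.

- If $|S|\ge p$, then ranks $p-1$ and $p$ both lie in $L$, in the snapshot and in its successor. So $L$ is flat and $V^+=V=\gamma_{p-1}^2$.

- If $|S|=p-1$, then $L$ is the first level after $S$. The normalized weights on the complement of $S$ tend to a probability vector $v$ with support $L$. If $V=0$, then $L$ is flat and $V^+\ge V$. If $V>0$, the normalized weights on this complement at time $t+1$ tend to the vector $v^+$ of Lemma 4.2. Apply that lemma with $\mathcal B=\{r\in\mathcal A:r_S=\bar r_S\}$ and $r'=\bar r^+$, as (A) and (4.4) permit. It gives $V^+\ge V$, with equality only if $L$ is flat.

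In both cases $V^+\ge V$, and equality implies that $L$ and all earlier levels are flat. By (C), $V$ then lies in a fixed finite set. Lemma 4.3 shows that $V_t$ has a limit $\gamma_p^2$. Equality therefore holds for every snapshot and successor, which proves $(\mathrm H_p)$.

Suppose the induction reaches $p=m$ with every $h(\gamma_p^2)>0$. Then all levels of all snapshots are flat, so $r^t$ has finitely many limit points by (C). The argument for (4.4) gives $\bar r^+=\bar r$. Hence $r^t$ converges, by (F).

*Step 3: a vanishing multiplier.* Otherwise let $p$ be the first rank with $h(\gamma_p^2)=0$, so that $\gamma_p=0=h(0)$. The case $|S|\ge p$ of Step 2 cannot occur, since it would give $\gamma_p=\gamma_{p-1}$.

The set of the $p-1$ heaviest indices is thus the same in every snapshot and its successor. It is consequently a fixed set $S$ for all large $t$. By (C), (4.4) and (F), $r_S^t$ has a limit $r_S^\infty$. Moreover, $(\mathrm H_p)$ shows that $W_t:=\sum_{i\notin S}u_i^t$ satisfies
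$$W_{t+1}/W_t\to0.\tag{4.5}$$
We will show that $r_i^t\to0$ for every $i\notin S$.

Call a set $J$ disjoint from $S$ *solvable* if some $r\in\mathcal A$ has $r_S=r_S^\infty$ and $r_J=0$. The empty set is solvable, as is each subset of a solvable set. Applying (A) level by level gives:

(D) If $J$ is solvable and $S\cup J$ is a union of initial levels of a snapshot, then $\bar r_J=0$.

It therefore suffices to prove that the whole complement of $S$ is solvable. Suppose it is not. Let $\beta_t>0$ be the largest number for which $\{i\notin S:u_i^t\ge\beta_t\}$ is unsolvable. Then $\{i\notin S:u_i^t>\beta_t\}$ is solvable.

Since $\beta_t\le W_t$, (4.5) provides a subsequence along which $\beta_{t+1}/\beta_t\to0$. Refine it to a snapshot along which the sets
$$I:=\{i\notin S:u_i^t\ge\beta_t\},\qquad J:=\{i\notin S:u_i^{t+1}>\beta_{t+1}\}$$
are constant, and $u_i^t/\beta_t\to b_i\in[0,\infty]$. Put $T:=\{i\notin S:b_i=\infty\}$. The sets $J$ and $T$ are solvable, and $I$ is not. By (D), $\bar r_T=0$.

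Since $h(s)/\sqrt s$ is bounded below on bounded intervals,
$$u_i^t|r_i^t|=O(u_i^{t+1})=O(\beta_{t+1})=o(\beta_t)\qquad\text{for }i\notin S\cup J.\tag{4.6}$$

Let $r'$ witness the solvability of $J$. The restriction of $r^t-r'\in\mathcal V$ to $S\cup(J\cap T)$ tends to zero. Using a fixed linear right inverse of this restriction map on its image, choose $e^t\in\mathcal V$ with the same restriction and with $e^t\to0$.

Insert the bounded vector $d=r^t-r'-e^t$ into (4.3) and divide by $\beta_t$. The terms in $S\cup(J\cap T)$ vanish, and those outside $S\cup J$ tend to zero by (4.6). What remains is
$$\sum_{i\in J\setminus T}b_i|\bar r_i|^2=0.\tag{4.7}$$

Now let $i\in I$, so that $b_i\ge1$. If $i\in T$, we know that $\bar r_i=0$. If $i\in J\setminus T$, the same follows from (4.7). If $i\notin J$, it follows from (4.6). Thus $\bar r$ witnesses the solvability of $I$, a contradiction.

*Step 4: the limit.* We now know that $r^t\to r^\infty$ in all cases. If $|r_i^\infty|>|r_j^\infty|$, then index $i$ has the larger limiting multiplier, and $u_i^t/u_j^t\to\infty$. This proves the assertion about the weighted mean. It also shows that the levels of any snapshot are flat, with nonincreasing residual norms.

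Fix a snapshot and an element $r\ne r^\infty$ of $\mathcal A$. Let $L$ be the first level on which $r$ and $r^\infty$ differ, and let $\gamma$ be its residual norm. Every index where they differ has $|r_i^\infty|\le\gamma$. By (B), one such index has $|r_i|>\gamma$. Hence $r^\infty$ is strict. □

**Proof of Theorem 4.1:** Use the norm $|y|^2=y^TK_\infty^{-1}y/k$. By Lemma 4.1, $s_i^t=\theta_i^t|r_i^t|^2$ with $\theta_i^t\to1$, so Proposition 4.1 applies to the unnormalized weights. Because $\sum_iu_i^ts_i^t=1$, it yields $\max_i|r_i^\infty|=1$.

Thus $(K_\infty^{-1},r^\infty)$ is feasible for $(P)$, and its objective value is $\lim g(u^t)$. By duality it is optimal, $K_\infty=K^*$, and $g(u^t)\to g^*$. Finally, $\nu_t\to0$ implies that the normalizing factor $N$ tends to $h(1)$, which gives (4.1). □

### 4.2 Rates of convergence

Constants in this subsection depend on $X$, $h$ and $u^0$.

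**Theorem 4.2** *Under the hypotheses of Theorem 4.1, $g^*-g(u^t)=O(t^{-2})$, and $u^t$ converges to an optimal design.*

**Proof:** Change the $y$-coordinates so that $K^*=I$. Define
$$B(u):=\sum_iu_ir_i^*z_i^T,\qquad M(u):=\sum_iu_ir_i^*r_i^{*T}.$$
Let $\mathcal U$ be the polytope of designs with $B(u)=0$ and $M(u)=I$. Its members are optimal, and it contains every limit point of $u^t$.

Fix a large $t$, write $u=u^t$ and $K=K_t$, and suppose that $\delta_t:=g^*-g(u)>0$. We first bound the distance from $u$ to $\mathcal U$. Apply (2.2) with $r_i'=r_i^*-\kappa Bz_i$, where $\kappa=1/(1+\max_i\|z_i\|^2)$. This gives $M-K\succeq\kappa BB^T$. Feasibility of $r^*$ gives $\operatorname{Tr}M\le k$. The eigenvalues $\mu_j$ of $K$ are close to 1, so
$$\delta_t=\sum_j(\mu_j-1-\ln\mu_j)+k-\operatorname{Tr}K\ \ge\ \tfrac14\|K-I\|_F^2+\operatorname{Tr}(M-K).$$
Hence $\|B\|+\|M-I\|=O(\sqrt{\delta_t})$. By Hoffman's theorem [12], the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. Some $u^\circ\in\mathcal U$ therefore satisfies
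$$d:=\|u-u^\circ\|_1=O(\sqrt{\delta_t}).$$

Next we remove the very small entries of $u^\circ$. Let $c_0$ be the smallest positive entry of any vertex of $\mathcal U$. Write $u^\circ$ as a convex combination of vertices, discard those with coefficient below $2d/c_0$, and renormalize. For large $t$ this produces $u^*\in\mathcal U$ with $\|u^*-u\|_1=O(d)$. If $u_i^*>0$, then $u_i^\circ\ge2d$, and so $u_i\ge d$. If $u_i^*=0$, then $u_i=O(d)$. Consequently
$$\sum_i(u_i^*-u_i)^2/u_i=O(d).$$

By (2.2) applied to $u^*$, and then the Cauchy-Schwarz inequality,
$$\delta_t\le\operatorname{Tr}(K^{-1}K^*)-k\le k\sum_i(u_i^*-u_i)(s_i^t-1)=O(\sqrt{d\,\nu_t}).$$
Thus $\delta_t^{3/2}=O(\nu_t)$, and (4.2) gives $\delta_t-\delta_{t+1}\ge c'\delta_t^{3/2}$ for some $c'>0$. While the error is positive, $\delta_t^{-1/2}$ increases by at least $c'/2$ per iteration. So $\delta_t=O(t^{-2})$.

On bounded intervals $|h(s)-h(1)|=O(|s-1|)$, whence $\|u^{t+1}-u^t\|_1=O(\sqrt{\nu_t})$. By (4.2),
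$$\sum_{l\le t<2l}\sqrt{\nu_t}=O(\sqrt{l\,\delta_l})=O(l^{-1/2}).$$
Summing over powers of two shows that the sequence $u^t$ has finite length. □

Example 6.1 shows that the exponent 2 is sharp. For Lawson's algorithm more is true. We say that a sequence converges *linearly* if its error is $O(\rho^t)$ for some $\rho<1$.

**Theorem 4.3** *Let $k=1$ and $h(s)=\sqrt s$, and let Assumption 4.1 hold. Then $u^t$, $K_t$, $\max_is_i^t$ and the products $u_i^tr_i^t$ converge linearly.*

**Proof:** Let $\gamma=\sqrt{K^*}$ and $A=\{i:|r_i^*|=\gamma\}$. By (4.1), $W_t:=\sum_{i\notin A}u_i^t$ tends to zero linearly, while $(u_i^t)^{1/t}\to1$ for $i\in A$.

Let $\sigma_i$ be the sign of $r_i^{t-1}$. The vector $(u_i^t\sigma_i)_i$ is proportional to $(u_i^{t-1}r_i^{t-1})_i$. Both it and $(u_i^tr_i^t)_i$ are thus orthogonal to $\mathcal V$, and
$$\sum_iu_i^t(r_i^t-\gamma\sigma_i)(r_i^t-r_i^*)=0.$$
For large $t$ we have $\gamma\sigma_i=r_i^*$ on $A$. Therefore $\sum_{i\in A}u_i^t(r_i^t-r_i^*)^2=O(W_t)$, and $r_A^t$ converges linearly.

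It follows that $K_t\to\gamma^2$ and $\sum_ju_j^t|r_j^t|\to\gamma$ linearly. Hence $u_i^{t+1}/u_i^t\to1$ and $s_i^t\to1$ linearly for $i\in A$. Outside $A$, the weights tend to zero linearly and $s_i^t<1$ eventually. All the assertions follow. □

## 5 Vanishing weights

If $h(0)=0$, a zero residual removes its point permanently. Lemma 3.1 shows that $K_t$ remains positive definite, so the algorithm is still well defined. The support is eventually constant. After deleting redundant rows of $Z$, we may apply Section 4 to the remaining points.

**Proposition 5.1** *For every admissible $h$ and every $u^0>0$, the iterates converge to a design that is optimal for the set of points whose weights never vanish.*

Call a point *idle* if $r_i(u)=0$ for all $u>0$. This occurs, for example, if $z_i$ is outside the span of the other $z_j$. Deleting the idle points leaves (2.1) satisfied, so it changes neither $K(u)$ nor the other residuals. It does not change $g^*$ either, because $g^*$ is the supremum of $g$ over positive designs. The reduced data have no idle points.

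**Theorem 5.1** *Let $h(s)=s^\lambda$, where either $0<\lambda<1/2$, or $\lambda=1/2$ and $k=1$. For every $X$ and almost every $u^0$, only idle points ever receive weight zero. For these starts $u^t$ converges to an optimal design, and the results of Section 4 apply to the reduced data.*

The case $\lambda=1/2$ is delicate, because the update typically maps the simplex into a set of lower dimension. We begin with the lemma that handles it. We write $\circ$ for the entrywise product. The proof uses Birch's parametrization [5] and the classical observation that a degenerate gradient map has flat fibers [11].

**Lemma 5.1** *Let $\mathcal N\subseteq\mathbf R^m$ be a subspace such that $C:=\{a\in\mathcal N:a>0\}$ is nonempty, and let $y\in\mathbf R^m$. For $a\in C$, let $r(a)$ minimize $\sum_ia_ir_i^2$ over $y+\mathcal N^\perp$, and put $F(a):=a\circ r(a)\in\mathcal N$. If no coordinate of $F$ vanishes identically on $C$, then the Jacobian of $F:C\to\mathcal N$ is nonsingular almost everywhere.*

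**Proof:** We may assume that $y\in\mathcal N$. For $\xi\in\mathcal N$ let
$$\Phi(\xi):=\min\Big\{\sum_ie^{x_i}:x\in\xi+\mathcal N^\perp\Big\}.$$
Every nonzero vector of $\mathcal N^\perp$ has a positive entry, so the minimum is attained. The minimizer $x(\xi)$ is characterized by $a(\xi):=e^{x(\xi)}\in\mathcal N$, and it is analytic by the implicit function theorem. Thus $\xi\mapsto a(\xi)=\nabla\Phi(\xi)$ is a diffeomorphism of $\mathcal N$ onto $C$. Its inverse projects $\ln a$ onto $\mathcal N$.

The directional derivative $\partial_yx$ lies in $y+\mathcal N^\perp$ and satisfies $a\circ\partial_yx\in\mathcal N$. It therefore equals $r(a)$. So
$$G(\xi):=F(a(\xi))=\nabla(\partial_y\Phi)(\xi)$$
is analytic on $\mathcal N$ and has a symmetric Jacobian. It suffices to show that this Jacobian is not singular everywhere.

Suppose it is. Choose a point $\xi$ at which its rank is maximal and all $G_i(\xi)\ne0$. By the constant rank theorem, the image of a small neighborhood of $\xi$ is a manifold, and the fiber through $\xi$ is a manifold of positive dimension. Along that fiber, the range of the Jacobian is the tangent space of the image at $G(\xi)$, and so is constant. By symmetry the kernel is constant too. The fiber thus has a constant tangent space, and it contains a segment through $\xi$ in some direction $0\ne\eta\in\mathcal N$.

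By analyticity, $G(\xi+\alpha\eta)=G(\xi)$ for all real $\alpha$. Since $|G_i|=a_i|r_i(a)|$ and the residuals are bounded, each $a_i(\xi+\alpha\eta)$ is bounded away from zero. For any $b\in C$, the affine function
$$\alpha\mapsto b^T(\xi+\alpha\eta)=b^T\ln a(\xi+\alpha\eta)$$
is then bounded below, so $b^T\eta=0$. As $C$ spans $\mathcal N$, we get $\eta=0$, a contradiction. □

**Proof of Theorem 5.1:** We may assume that there are no idle points. For a power $h$ we may also omit the normalization. The bad starts form a cone, so it suffices to show that they are a null set in the positive orthant. Each $\omega_i$ is a nonzero rational function of $u>0$, and so vanishes only on a null set. We use the fact that preimages of null sets under submersions are null.

*Case $\lambda<1/2$.* Let $U=\operatorname{Diag}(u)$ and $D=\operatorname{Diag}(\omega)$. Define the positive semidefinite matrices
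$$\Xi:=X^T(XUX^T)^{-1}X\preceq U^{-1},\qquad\Omega:=(r_i^TK^{-1}r_j)_{ij}.$$
Block inversion gives $\Xi-\Omega=Z^T(ZUZ^T)^{-1}Z$; see [1, Lemma 8.2]. Differentiating the diagonal entries, we find $\partial\omega_i/\partial u_j=-Q_{ij}$, where
$$Q=\Xi\circ\Xi-(\Xi-\Omega)\circ(\Xi-\Omega)=2\,\Omega\circ\Xi-\Omega\circ\Omega\preceq2DU^{-1}.$$
The inequality is the Schur product theorem. In the coordinates $\ln u$, wherever $\omega>0$, the update $u\mapsto u\circ\omega^\lambda$ has Jacobian
$$I-\lambda D^{-1}QU=D^{-1}(DU^{-1}-\lambda Q)U.$$
This is nonsingular for $\lambda<1/2$. By induction, the starts that first produce a zero variance at any given iteration form a null set.

*Case $\lambda=1/2$, $k=1$.* Let $\mathcal N=\ker Z=\mathcal V^\perp$, and put $F(u)=u\circ r(u)\in\mathcal N$ for all $u>0$. The update is $u\mapsto|F(u)|$. The derivative of $F$ sends $\dot u$ to the projection of $r\circ\dot u$ onto $\mathcal N$ along $U\mathcal V$. Hence $F$ is a submersion into $\mathcal N$ wherever all $r_i\ne0$.

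It remains to study the map $a\mapsto F(|a|)$ on those $a\in\mathcal N$ without zero entries. We claim that, almost everywhere, its value has no zero entry and its Jacobian is nonsingular. The theorem then follows by induction as before.

We treat each orthant separately. Changing the signs of data points, we may take it to be the positive one, and we put $C=\{a\in\mathcal N:a>0\}$. By Lemma 5.1 and analyticity, it suffices to show that
$$J:=\{i:r_i\not\equiv0\text{ on }C\}$$
contains every index. Note that $J\ne\emptyset$, since $0\notin\mathcal A$.

Identify $\mathbf R^J$ with the vectors supported on $J$. Let $\mathcal N^J$ be the coordinate projection of $\mathcal N$ onto $\mathbf R^J$. Its orthogonal complement in $\mathbf R^J$ is $\mathcal V_J:=\mathcal V\cap\mathbf R^J$. Fix $r^\circ=r(a^\circ)$ for some $a^\circ\in C$.

For each $a\in C$, the residual $r(a)$ lies in $r^\circ+\mathcal V_J$, and so is also the minimizer over this smaller space. The vectors $a_J$ fill an open subset of $\mathcal N^J$. Lemma 5.1, applied to $\mathcal N^J$ and $r^\circ$, now shows that the vectors $F(a)$, $a\in C$, span $\mathcal N^J$. They all lie in $\mathcal N$, so $\mathcal N^J\subseteq\mathcal N$.

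Finally let $u>0$ be arbitrary, and let $r$ minimize $\sum_iu_ir_i^2$ over $r^\circ+\mathcal V_J$. Then $u\circ r\in\mathcal N^J\subseteq\mathcal N$, which means that $r=r(u)$. Every point outside $J$ is therefore idle. Since there are no idle points, the claim is proved. □

**Corollary 5.1** *Let $X$ be any real matrix, and let $c\ne0$ lie in its range. For almost every $a^0\in\mathbf R^m$, the IRLS iterates (3.1) converge linearly to a minimizer of $\|a\|_1$ subject to $Xa=c$.*

**Proof:** Delete redundant equations and use the coordinates of Section 3.2. By Theorems 5.1 and 4.3, $a^{t+1}=u^t\circ r^t/K_t$ converges linearly to a feasible vector of $\ell_1$-norm $1/\sqrt{K^*}$. If $r$ is an optimal residual for $(P)$, every feasible $a$ satisfies $1=r^Ta\le\sqrt{K^*}\,\|a\|_1$. □

Likewise, if no point is idle, Lawson's algorithm converges from almost every start to the strict Chebyshev approximation, without the Haar condition.

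## 6 Examples

The first two examples show the limits of our theorems.

**Example 6.1 (the rate $t^{-2}$ is attained).** Let $n=k=2$, with points $(1,0)$, $(0,1)$ and $(1,1)/\sqrt2$, and let $h(s)=s^\lambda$ with $\lambda\le1/2$. Designs of the form $(\frac{1-x}2,\frac{1-x}2,x)$ keep this form. They have $s_1=s_2=1/(1-x^2)$, $s_3=1/(1+x)$, and error $-\ln(1-x^2)$. Thus $x^+=x-\lambda x^2+O(x^3)$, and the error is asymptotic to $(\lambda t)^{-2}$.

**Example 6.2 (the unshifted exponent 1 can fail).** Let $k=1$ and
$$X=\begin{bmatrix}0&1&1\\1&b&-b\end{bmatrix},\qquad b>1.\tag{6.1}$$
Here $K^*=b^2$. With $h(s)=s$, each iteration inverts $\rho=u_2/u_3$ and multiplies $(u_2+u_3)/u_1$ by $4b^2\rho/(1+\rho)^2$. For $b=2$ and any start with $\rho>14$, all weights stay positive but $K_t\to1<K^*$. By Theorem 4.1, any positive shift removes this failure.

The next two examples concern Algorithms 1 and 2 of [1]. Algorithm 1 is the Frank-Wolfe method with away steps and exact line search. It adjusts either the point of largest variance or the support point of smallest variance, whichever variance is farther from $k$. Algorithm 2 also defers drops that would lose rank, and exchanges deferred points for violated ones.

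**Example 6.3 (jamming).** Let $k=1$, start from the uniform design, and take
$$X=\begin{bmatrix}0&0&0&1&1\\5&6&-6&3&-3\end{bmatrix}.$$
Then $K^*=36$, and initially $K=23$. As long as $u_1=u_2=u_3$ and $u_4,u_5>0$, we have
$$|r_4|=\frac{6u_5}{u_4+u_5},\qquad|r_5|=\frac{6u_4}{u_4+u_5},\qquad K=\frac{97}3(1-u_4-u_5)+\frac{36u_4u_5}{u_4+u_5}\le\frac{97}3.$$
The largest squared residual is 36. The smallest is at most 9, and belongs to some $j\in\{4,5\}$. Monotonicity gives $K\ge23$, so $K-9>36-K$ and an away step is taken from point $j$.

As $u_j$ decreases to zero, $r_j^2$ tends to $36>K$. The line search therefore stops at a positive $u_j$, and the stated conditions persist forever. No variance vanishes, so Algorithms 1 and 2 coincide. Every information matrix is nonsingular, yet $K\le97/3<K^*$ throughout. Neither algorithm stops if $\epsilon<11/97$. Hence the boundedness hypothesis in [1, Theorem 4.1] cannot be omitted.

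**Example 6.4 (cycling).** Algorithm 2 of [1] permits any start with $ZUZ^T\succ0$. Apply it to (6.1) from $(\frac12,\frac12,0)$. The second residual is zero, so the drop of point 2 is deferred. The design becomes $(1,0,0)$, with $E=-b$ and variances $(1,0,4b^2)$.

The algorithm now exchanges the deferred point for point 3. This leaves the design unchanged and gives $E=b$, with variances $(1,4b^2,0)$. The next iteration exchanges the two points back. The method thus cycles at a design of efficiency $1/b^2$, which refutes the conjecture in [1, Section 7].

## 7 Discussion and conclusions

Rank deficiency can trap the Frank-Wolfe methods of [1] even in the plane. It cannot trap an admissible multiplicative update whose weights stay positive. The small weights separate into levels, each level solves its own minimax problem, and together they produce an optimal axis. The algorithm therefore yields, in the limit, an optimality certificate for a singular design. This certificate does not depend on the start or on $h$.

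Three questions remain open. We have no data-independent iteration bound for Algorithm M. The unshifted powers with $1/2<\lambda<1$ are not covered, because (4.6) requires $h(s)\ge c\sqrt s$ near zero. Finally, for $\lambda=1/2$ and $k\ge2$ we have proved convergence whenever the weights stay positive, but not that they do so for almost every start.
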